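# The Convex Bodies of Rational Stochastic Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Gilbert, Habrard, Ouardi and Tommasi showed that a rational stochastic tree language has a minimal representation whose states are all stochastic languages. The signed mixtures of these states that remain stochastic form a convex body, which depends only on the language. We ask what shapes this body can have. We show that every semialgebraic convex body occurs, exactly and without auxiliary states, and that the same holds for the closed convex hull of the residuals. We then study how much branching this requires. For a family of planar bodies defined by a generic polynomial of degree $N$, the least sufficient arity is $\Theta(\log N)$, so no fixed arity produces all the bodies. We finally consider words, where the ellipse is the only analytic oval of positive curvature that occurs, and unranked trees.

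## 1 Introduction

We study the geometry of probability distributions on trees that are computed by automata with real weights. Such a distribution $p$ is called a rational stochastic tree language (RSTL). Its residuals span a space $W_p$ of finite dimension $n$, and it is this space that inference algorithms recover from a sample [1]. Denis, Gilbert, Habrard, Ouardi and Tommasi [2] proved that $p$ has a normalised representation with $n$ states, each of which is a stochastic language. In their study of strong consistency, they use the fact that the stochastic linear combinations of the states form a compact convex set.

This set, which we denote by $\Lambda(p)$, is an invariant of $p$. It consists of all the stochastic languages in $W_p$, and the states of any minimal normalised representation are chosen from it. It contains a second invariant, the closed convex hull $R(p)$ of the residuals. Both sets have dimension $n-1$. Which convex bodies can they be? The difficulty is that no further state is available for computing the shape, so every transition has to respect the body that it helps to produce.

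Earlier work gives examples in the case of words. Invariant cones have been used to study processes of finite dimension since Heller [3]. The closest result is due to Denis, Esposito and Habrard [4], who obtain regular polygons and an ellipse from a rotation. Fanizza, Lumbreras and Winter [5] obtain exponential and power cones. These curved examples rely on linear symmetries of the cone, which most cones lack. For trees, Rote [6] and Rosenfeld [7] start from a bilinear map and search for an invariant polytope in order to bound a growth rate. To our knowledge, the converse problem of finding a tree automaton for a given body has not been considered.

Our first result is that trees need no symmetry. Every semialgebraic convex body, with any faces or singularities, is $\Lambda(p)$ for a strongly consistent RSTL $p$, and is $R(p')$ for another. Next, we show that the arity of the symbols cannot be bounded, even with three states. We give planar bodies of degree $N$ whose least sufficient arity lies between $(1-o(1))\log_9N$ and $2\log_2N+O(1)$. The lower bound allows any number of symbols and arbitrary real weights. Finally, we prove that for words an analytic body of positive curvature must have infinitely many symmetries.

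Section 2 fixes the notation and restates the question in terms of cones. Section 3 realises the semialgebraic bodies. Arity is studied in Section 4, and Section 5 treats words and unranked trees.

## 2 Preliminaries

**Trees and Series.** Let $\mathcal F$ be a finite ranked alphabet and $T(\mathcal F)$ the set of trees over it. We write $|t|$ for the size of a tree $t$. The *arity* of $\mathcal F$ is the largest arity of its symbols. A context $c$ is a tree with one hole $\square$, and $c[t]$ is obtained by filling the hole with $t$.

A *linear representation* $(V,\mu)$ assigns to each symbol $f$ of arity $m$ an $m$-linear map $\mu(f):V^m\to V$, where $V$ is a finite dimensional real vector space. For $m=0$ this is a vector. We put $\mu(f(t_1,\dots,t_m))=\mu(f)(\mu(t_1),\dots,\mu(t_m))$. An RSTL is a probability distribution $p$ on $T(\mathcal F)$ of the form $\lambda\circ\mu$, with $\lambda\in V^*$. It is *strongly consistent* if $\sum_t|t|p(t)<\infty$.

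Let $\dot cp(t)=p(c[t])$. If this series is nonzero, dividing it by its sum gives the *residual* $c^{-1}p$. The residuals span the space $W_p$, and we call $\dim W_p$ the *dimension* of $p$. The *canonical representation* of $p$ has $V=W_p^*$, and $\mu(t)$ is evaluation at $t$ [1,2].

**Convex Bodies and Cones.** A *convex body* in $\mathbb R^{n-1}$, where $n\ge2$, is a compact convex set with nonempty interior. We write $C\cong D$ if an affine bijection maps $C$ onto $D$. The cone over $C$ is
$$\widehat C=\{a(1,x): a\ge0,\ x\in C\}\subset\mathbb R^n,$$
and we put $e=(1,0,\dots,0)$. If $0$ is interior to $C$, the *polar* of $C$ is
$$C^*=\{y: 1+\langle x,y\rangle\ge0\text{ for all }x\in C\}.$$
It is a convex body, $C^{**}=C$, and the cones over $C$ and $C^*$ are dual to each other. A map is *multi-affine* if it is affine in each argument. A multi-affine map of $x_1,\dots,x_m$ extends uniquely to a multilinear map of $(1,x_1),\dots,(1,x_m)$.

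**Semialgebraic Sets.** A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. It is *definable over* a subfield $B\subseteq\mathbb R$ if the coefficients can be taken in $B$. We use the following standard facts [8,9]. First-order formulas define semialgebraic sets, and these sets have finitely many connected components. One can choose definably an element in each member of a definable family of nonempty sets.

We also use generic points. Let $B\subseteq\mathbb R$ be real closed, and let the coordinates of a point $g$ have transcendence degree $d$ over $B$. Then $g$ lies on a $C^2$ submanifold $M$ of dimension $d$, definable over $B$, with the following property.

**(G)** Every set definable over $B$ that contains $g$ contains a neighbourhood of $g$ in $M$. Every map definable over $B$ and defined at $g$ is of class $C^2$ and of constant rank on such a neighbourhood.

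Indeed, by cell decomposition, the points of $M$ where one of these statements fails lie in a definable set of dimension less than $d$. Such a set cannot contain $g$.

### 2.1 The Two Bodies of a Language

**Definition 1.** *For an* RSTL *$p$, let $\Lambda(p)$ be the set of stochastic languages in $W_p$, and let $R(p)$ be the closed convex hull of the residuals of $p$.*

In a basis of residuals, $\Lambda(p)$ is the compact convex set of [2, Lemma 1]. If $p$ has dimension $n$, then $R(p)\subseteq\Lambda(p)$ are convex bodies in the $(n-1)$-dimensional affine space of series in $W_p$ with sum $1$.

*Example 1.* The running example of [2] is $p=2p_1-p_2$, where $p_1(t)=\frac23(\frac29)^j$ and $p_2(t)=\frac34(\frac3{16})^j$ for a tree with $j$ binary nodes. The ratio $p_1/p_2$ has minimum $8/9$ and is unbounded. Hence $\Lambda(p)=\{\alpha p_1+(1-\alpha)p_2: 0\le\alpha\le9\}$.

### 2.2 Generated Cones

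An $m$-linear map $\Phi$ *preserves* a cone $K$ if $\Phi(K^m)\subseteq K$. For $m=0$ this means $\Phi\in K$.

**Definition 2.** *A linear representation* generates *the closed convex cone spanned by the vectors $\mu(t)$. A cone is* $k$-generated *if it is generated by a representation over an alphabet of arity at most $k$.*

By multilinearity and continuity, the generated cone is the smallest closed convex cone preserved by every $\mu(f)$. The next lemma takes care of summation.

**Lemma 1.** *Let $0$ be interior to $C$, and let $(\mathbb R^n,\mu)$ generate $\widehat C$. After multiplying every $\mu(f)$ by a small rational $\delta>0$ and adding one constant, we obtain a representation that still generates $\widehat C$ and satisfies*
$$\sum_t2^{|t|}\|\mu(t)\|<\infty,\qquad \sum_t\mu(t)=e.$$
*Rational weights remain rational.*

*Proof.* Let $F(v)=\sum_f\mu(f)(v,\dots,v)$, computed before rescaling. Give the new constant the vector $z=e-\delta F(e)$. For small $\delta$:

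- $z\in\widehat C$ and $\|z\|\le2$;
- $2\delta\sum_f\|\mu(f)\|\,5^{\operatorname{arity}(f)}\le1$;
- $\delta F$ is $\frac12$-Lipschitz on the ball of radius $5$.

The generated cone is therefore unchanged. By induction on the height, the sum of $2^{|t|}\|\mu(t)\|$ over trees of bounded height is at most $2\|z\|+1\le5$. So $s=\sum_t\mu(t)$ exists, has norm at most $5$, and satisfies $s=z+\delta F(s)$. The vector $e$ satisfies the same equation, and hence $s=e$. □

For such a representation, put $p_u(t)=\langle u,\mu(t)\rangle$. The map $u\mapsto p_u$ is injective because the $\mu(t)$ span $\mathbb R^n$. Moreover,
$$p_u\text{ is stochastic}\iff u\in\{1\}\times C^*,\tag{1}$$
and all these stochastic languages are strongly consistent.

**Proposition 1.** *Let $k\ge1$ and let $0$ be interior to $C$. Then $C^*\cong\Lambda(p)$ for some* RSTL *$p$ over an alphabet of arity at most $k$ if and only if $\widehat C$ is $k$-generated. In that case $p$ can be chosen strongly consistent.*

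*Proof.* Let $K$ be the cone generated by the canonical representation of $p$. Its dual is the set of nonnegative series in $W_p$. Every series in $W_p$ is absolutely summable, so this dual is the cone spanned by $\Lambda(p)$. An affine bijection from $\Lambda(p)$ to $C^*$ extends to a linear isomorphism of the cones over them. Taking duals shows that $K$ is linearly isomorphic to $\widehat C$.

Conversely, let a representation generate $\widehat C$. Choose a basis $u_1,\dots,u_n$ of $\mathbb R^n$ in the dual cone, and add unary symbols $f_i$ with $\mu(f_i)(v)=\langle u_i,v\rangle e$. These maps preserve $\widehat C$. Apply Lemma 1 and take $p=p_e$. The context $f_i(\square)$ gives a positive multiple of $p_{u_i}$. Thus $W_p=\{p_u:u\in\mathbb R^n\}$, and (1) gives $\Lambda(p)\cong C^*$. □

## 3 Realisation of Semialgebraic Bodies

### 3.1 A Perturbed Average

Averaging preserves every convex body, but never enlarges a convex hull. We add to the average a small outward displacement that vanishes on the boundary. The displacement must be multi-affine, so we use polar forms (see [10]).

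Let $Q$ be a polynomial map of degree at most $m$. Its *polar form* $\widetilde Q$ is the symmetric multi-affine map of $m$ arguments such that $\widetilde Q(x,\dots,x)=Q(x)$. For a nonempty set $S\subseteq\{1,\dots,m\}$, let $x_S$ be the average of the $x_i$ with $i\in S$. The classical polarisation identity, applied to the homogenisation of $Q$, reads
$$\widetilde Q(x_1,\dots,x_m)=\sum_Sa_S\,Q(x_S),\qquad a_S=\frac{(-1)^{m-|S|}|S|^m}{m!}.\tag{2}$$
Put $A_m=\sum_S|a_S|$, and let $\bar x$ be the average of all the $x_i$.

**Lemma 2.** *Let $C$ be convex, and suppose that $x+Q(x)$ and $x-Q(x)$ belong to $C$ for every $x\in C$. If $0<\varepsilon\le1/A_m$, then*
$$\varphi(x_1,\dots,x_m)=\bar x+\varepsilon\widetilde Q(x_1,\dots,x_m)$$
*maps $C^m$ into $C$.*

*Proof.* By symmetry, $\sum_S|a_S|x_S=A_m\bar x$. So (2) gives
$$\varphi(x_1,\dots,x_m)=(1-\varepsilon A_m)\,\bar x+\sum_S\varepsilon|a_S|\bigl(x_S+\operatorname{sign}(a_S)\,Q(x_S)\bigr).$$
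This is a convex combination of points of $C$. □

**Theorem 1.** *The cone over any semialgebraic convex body is generated by finitely many constants and one multilinear map.*

*Proof.* Let $C$ be the body, translated so that $0$ is interior. Let $g$ be the product of the nonzero polynomials in a description of $C$. Then $g\ne0$, and its zero set $Z$ contains $\partial C$.

The polynomial $g$ is Lipschitz on $C$, so $|g(x)|=O(\operatorname{dist}(x,\partial C))$ there. For small $\eta>0$, the map
$$Q(x)=\eta\,g(x)^2x$$
therefore satisfies $\|Q(x)\|\le\operatorname{dist}(x,\partial C)$ on $C$. Lemma 2 applies with $m=2\deg g+1$ and any $0<\varepsilon\le1/A_m$. Define a symbol $f$ by
$$\mu(f)\bigl((1,x_1),\dots,(1,x_m)\bigr)=\bigl(1,\varphi(x_1,\dots,x_m)\bigr).$$

The open set $\operatorname{int}C\setminus Z$ has finitely many connected components. Choose a finite set $X\subset C$ that meets each of them and has $0$ in the interior of its convex hull. Add a constant with vector $(1,x)$ for each $x\in X$.

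All these maps preserve $\widehat C$. The generated cone is thus the cone over a convex body $C'\subseteq C$, which contains $X$ and has $0$ in its interior. The body $C'$ is stable under
$$x\longmapsto\varphi(x,\dots,x)=\bigl(1+\varepsilon\eta\,g(x)^2\bigr)x.$$
If $x\in\partial C'$ and $g(x)\ne0$, the image of $x$ lies outside $C'$. Hence $\partial C'\subseteq Z$.

Each component of $\operatorname{int}C\setminus Z$ now meets $C'$ and avoids $\partial C'$, so it is contained in $C'$. The union of these components is dense in $C$. Therefore $C'=C$. □

*Example 2.* Let $C=\{x^4+y^4\le1\}$ and write $z=(x,y)$. The polynomial $g=1-x^4-y^4$ is positive inside $C$, so it need not be squared. The map $Q(z)=g(z)z/4$ satisfies the hypothesis of Lemma 2, because $(5\rho-\rho^5)/4\le1$ for $0\le\rho\le1$. Since $A_5=275/3$, we may take $\varepsilon=1/100$. This gives
$$\varphi(z_1,\dots,z_5)=\frac15\sum_{i=1}^5\left(1+\frac{1-\prod_{j\ne i}x_j-\prod_{j\ne i}y_j}{400}\right)z_i.$$
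This operation and the four points $(\pm1,0)$, $(0,\pm1)$ generate $\widehat C$. By Proposition 1, there is an RSTL of dimension $3$ with $\Lambda(p)\cong\{|x|^{4/3}+|y|^{4/3}\le1\}$.

### 3.2 Prescribing the Mixtures or the Residuals

One more symbol allows us to control the residuals as well.

**Theorem 2.** *Let $D\subset\mathbb R^{n-1}$ be a semialgebraic convex body. There are strongly consistent* RSTL *$p$ and $p'$ of dimension $n$ such that*
$$\Lambda(p)\cong D\qquad\text{and}\qquad R(p')\cong D.$$
*Each uses only two symbols of positive arity. If $D$ is definable over $\mathbb Q$, all weights can be chosen rational.*

*Proof.* Let $C$ be a semialgebraic convex body that has $0$ in its interior and lies in the ball of radius $1/2$. Then $C\subset\operatorname{int}C^*$. We construct a language $p$ with $R(p)\cong C$ and $\Lambda(p)\cong C^*$. This is enough: after translating $D$ so that $0$ is interior, we can take for $C$ a small multiple of $D^*$ or of $D$.

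Start from the representation of Theorem 1. If one of $x_1,\dots,x_m$ lies in $C^*$ and the others lie in $C$, then
$$\bar x\in\tfrac1mC^*+\bigl(1-\tfrac1m\bigr)C.$$
This is a compact subset of $\operatorname{int}C^*$. We can therefore choose $\varepsilon$ so small that $\varphi(x_1,\dots,x_m)\in C^*$ for all such tuples. Add a binary symbol $b$ with
$$\mu(b)(v,w)=\langle v,w\rangle e.$$
It preserves $\widehat C$ because $C\subseteq C^*$. Apply Lemma 1 and put $p=p_e$.

The context $b(\square,t)$ gives a positive multiple of $p_{\mu(t)}$. Hence $W_p=\{p_u:u\in\mathbb R^n\}$, and (1) gives $\Lambda(p)\cong C^*$. Since the $\mu(t)$ generate $\widehat C$, it also follows that $R(p)$ contains every $p_u$ with $u\in\{1\}\times C$.

For the reverse inclusion, let $M_c$ be the linear map induced by a context $c$, so that $\mu(c[t])=M_c\,\mu(t)$. If the hole is a child of the root, then $M_c$ preserves $\widehat{C^*}$. This follows from the choice of $\varepsilon$ when the root is $f$, and from duality when it is $b$. By composition, every $M_c$ preserves $\widehat{C^*}$, and so its transpose preserves $\widehat C$. Thus $\dot cp=p_u$ with $u=M_c^{\mathsf T}e\in\widehat C$. The sum of this series is the first coordinate of $u$, so every residual corresponds to a point of $\{1\}\times C$.

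If $D$ is definable over $\mathbb Q$, we can choose the translation, the scaling, $g$, $\eta$, $\varepsilon$ and $X$ rational. □

## 4 The Arity Needed to Realise a Body

The arity used in Theorem 1 grows with the degree of the boundary. We now show that some growth is necessary, and we determine its order for a family of planar bodies.

Let $P_N$ be the space of real polynomials in one variable of degree at most $N$, where $N\ge2$. Let $U_N$ be the nonempty open set of those $g\in P_N$ that satisfy $-2<g<-1$ and $g''>0$ on $[-2,2]$. For $g\in U_N$, put
$$C_g=\{(x,y): |x|\le1,\ g(x)\le y\le1-x^2\}.$$
This is a semialgebraic convex body with $0$ in its interior. We write $K_g$ for the cone over it.

**Theorem 3.**

1. *For every $g\in U_N$, the cone $K_g$ is $(2\lceil\log_2(N+1)\rceil-1)$-generated.*
2. *Let $k\ge1$ and $N\ge(k+1)(3^{k+1}+1)^2$. For every $g\in U_N$ outside an algebraic hypersurface, the cone $K_g$ is not $k$-generated.*

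By Proposition 1, for generic $g$ the least arity of an RSTL with $\Lambda(p)\cong C_g^*$ is $\Theta(\log N)$. The complement of a hypersurface contains a dense set of rational points, so $g$ may have rational coefficients.

### 4.1 The Upper Bound

*Proof of Theorem 3(1).* We first generate the upper arc of $C_g$, and then use it to compute the lower arc by repeated squaring.

Let $P(t_1,\dots,t_l)$ have degree at most $2$ in each variable. In each monomial, replace a factor $t_i$ by $x_i$ and a factor $t_i^2$ by $1-y_i$. This defines a multi-affine function $P^\sharp$ of the points $z_i=(x_i,y_i)$. If $z_i=(t_i,1-t_i^2)$ for all $i$, its value is $P(t_1,\dots,t_l)$.

A point $(x,y)\in C_g$ satisfies $x^2\le1-y\le3$. So there is a random variable $\tau$ with values $\pm\sqrt{1-y}\in[-2,2]$ and mean $x$. Choosing such variables independently, we obtain, for $z_1,\dots,z_l\in C_g$,
$$P^\sharp(z_1,\dots,z_l)=\mathbb E\,P(\tau_1,\dots,\tau_l).\tag{3}$$

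*The upper arc.* Let $S=(t_1+t_2)/2$, and let $\Phi_1$ be the bilinear extension of $(1,\ S^\sharp,\ 1-(S^2)^\sharp)$. On $C_g^2$ we have $|S^\sharp|\le1$, and (3) gives
$$(S^\sharp)^2\le(S^2)^\sharp\le\frac{3+3+2}{4}=2.$$
Thus $\Phi_1$ preserves $K_g$. From the constants $(1,\pm1,0)$, it produces $(1,t,1-t^2)$ for every dyadic $t\in[-1,1]$. The generated cone is closed, so it contains the whole upper arc.

*The lower arc.* Let $L=\lceil\log_2(N+1)\rceil$. Take the $2L-1$ variables $t_0,\dots,t_{L-1},t'_0,\dots,t'_{L-2}$, and let $(d_\nu)$ be the list of the multi-affine polynomials
$$t'_i-t_i,\qquad t_{i+1}-t_it'_i\qquad(0\le i\le L-2).$$
Let $J$ be the ideal they generate. Modulo $J$ we have $t_i\equiv t'_i\equiv t_0^{2^i}$. By binary expansion of the exponents, every polynomial in $t_0$ of degree at most $N$ is congruent to a multi-affine polynomial. Let $G_0$ be the one obtained in this way from $g(t_0)$.

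The polynomials $t_0$ and $d_\nu$ form a triangular system of polynomial coordinates. Expanding $G_0$ in them gives
$$G_0\equiv g(t_0)+\sum_\nu a_\nu(t_0)\,d_\nu\pmod{J^2}.$$
Give $t_i$ and $t'_i$ the weight $2^i$. Each $d_\nu$ is then homogeneous and $G_0$ has weighted degree at most $N$, so $\deg a_\nu\le N$. Choose multi-affine polynomials $G_\nu\equiv a_\nu(t_0)\pmod J$, and put
$$G=G_0-\sum_\nu G_\nu d_\nu,\qquad\Delta=\sum_\nu d_\nu^2.$$
Both have degree at most $2$ in each variable, and $G-g(t_0)\in J^2$. Hence there is $\beta>0$ such that $|G-g(t_0)|\le\beta\Delta$ on $[-2,2]^{2L-1}$.

Let $\Phi_2$ be the multilinear extension of $(1+\beta\Delta^\sharp,\ t_0^\sharp,\ G^\sharp)$. By (3), its value on points of $C_g$ is
$$\bigl(1,\ \mathbb E\tau_0,\ \mathbb Eg(\tau_0)\bigr)+\bigl(\beta\,\mathbb E\Delta,\ 0,\ \mathbb E[G-g(\tau_0)]\bigr).$$
The first vector belongs to $K_g$ by Jensen's inequality and $g<-1$. The second belongs to $K_g$ because $\{0\}\times[-1,1]\subset C_g$. So $\Phi_2$ preserves $K_g$.

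Finally, let $|x|\le1$ and apply $\Phi_2$ to the points of the upper arc with parameters $t_i=t'_i=x^{2^i}$. The result is $(1,x,g(x))$. Since $C_g$ is the convex hull of its two arcs, the two constants, $\Phi_1$ and $\Phi_2$ generate $K_g$. □

### 4.2 The Lower Bound

Counting the weights of the automaton gives nothing, since the number of symbols is not bounded. We count instead the weights of each symbol separately, and deduce that each symbol preserves many deformations of $K_g$. We then find one smaller cone that all the symbols preserve. The use of transcendence degree is in the spirit of the theory of generic curves [11], and Step 2 below adapts the classical argument for biduality of projective varieties.

Put $m=k+1$ and $\ell=3^{k+1}$. Let $\mathcal R$ be the compact set of monic polynomials of degree $m$ with all their roots in $[-1,1]$.

**Lemma 3.** *Let $N\ge m(\ell+1)^2$. Every $g\in U_N$ outside an algebraic hypersurface has the following property.*

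*For every multilinear map $\Phi$ of arity at most $k$ that preserves $K_g$, there are a nonzero $q\in P_N$ and a number $\eta>0$ such that, for all $r\in\mathcal R$ and all $u\in P_{m-1}$ with $\|u\|\le\eta$, the map $\Phi$ preserves $K_\gamma$ for some $\gamma\in U_N$ satisfying*
$$\gamma\equiv g+qu\pmod r.$$

*Proof.* The property is expressed by a first-order formula over $\mathbb Q$. It suffices to prove it when the coefficients of $g$ are algebraically independent. The set where it fails is then semialgebraic with empty interior, and so lies in a hypersurface.

Fix such a $g$ and a map $\Phi$. Let $B\subseteq\mathbb R$ be the real closure of the field generated by the at most $\ell$ coefficients of $\Phi$. The transcendence degree of $g$ over $B$ is at least $N+1-\ell$. So $g$ lies on a manifold $M\subseteq P_N$ of codimension at most $\ell$ with property (G). After shrinking $M$, every $\gamma\in M$ belongs to $U_N$ and $\Phi$ preserves $K_\gamma$. Below, "definable" means definable over $B$, and we shrink $M$ around $g$ whenever we use (G).

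Let $T_\gamma\subseteq P_N$ be the tangent space of $M$ at $\gamma$, and put $T=T_g$. For a polynomial $a$, let $(a)$ be the space of multiples of $a$ in $P_N$. The symbol $\perp$ denotes annihilators in $P_N^*$. In particular, $\dim T^\perp\le\ell$.

*Step 1: the choice of $q$.* For $j\ge0$, let
$$\kappa_j(\gamma)=\max\bigl\{\dim\bigl(T_\gamma^\perp\cap(\rho^j)^\perp\bigr):\rho\text{ monic of degree }jm\bigr\}.$$
These integers lie between $0$ and $\ell$. They are nondecreasing in $j$, because $\rho^j$ divides $(\rho r)^{j+1}$ for any $r$. Fix $j\le\ell$ with $\kappa_j(g)=\kappa_{j+1}(g)=\kappa$. By (G), we may assume that $\kappa_j(\gamma)=\kappa$ on $M$.

Choose definably a $\kappa$-dimensional subspace $\Xi_\gamma\subseteq T_\gamma^\perp$ that annihilates $(\rho^j)$ for some monic $\rho$ of degree $jm$. Represent it by its basis in reduced row echelon form. Then choose such a polynomial $\rho_\gamma$ definably, *as a function of $\Xi_\gamma$ alone*. By (G), the pivot positions are constant, and the basis and $\rho_\gamma$ are $C^2$ functions of $\gamma$.

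Write $\rho=\rho_g$ and $\Xi=\Xi_g$, and put $q=\rho^{j+1}$. Then $\deg q+m\le N$. For every monic $r$ of degree $m$, each polynomial in the list $\rho^j,\ q,\ qr,\ (\rho r)^{j+1}$ divides the next. Since $\kappa_{j+1}(g)=\kappa$, it follows that
$$\Xi=T^\perp\cap(q)^\perp=T^\perp\cap(qr)^\perp.\tag{4}$$

*Step 2: $\Xi_\gamma$ is stationary in the directions of $H=T\cap(q)$.* Let $\xi_\gamma$ be a vector of the echelon basis. We write $\partial_h$ for the derivative at $g$ in a direction $h\in T$.

Let $qw\in(q)$ and $h'\in T$. Differentiating the identity $\xi_\gamma(\rho_\gamma^{\,j}\rho w)=0$ gives
$$(\partial_{h'}\xi)(qw)=-\xi_g\bigl(j\rho^j(\partial_{h'}\rho)\,w\bigr)=0.$$
Thus
$$\partial_{h'}\xi\in(q)^\perp\qquad\text{for every }h'\in T.\tag{5}$$

Next, for $h,h'\in T$, take a $C^2$ map $\gamma(a,b)$ into $M$ with value $g$ and partial derivatives $h$ and $h'$ at the origin. The form $\xi_{\gamma(a,b)}$ vanishes on both $\partial\gamma/\partial a$ and $\partial\gamma/\partial b$. Differentiating each identity with respect to the other variable gives
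$$(\partial_h\xi)(h')=-\xi_g\!\left(\frac{\partial^2\gamma}{\partial a\,\partial b}(0,0)\right)=(\partial_{h'}\xi)(h).$$

If $h\in H$, the right side is zero by (5). So $\partial_h\xi\in T^\perp$, and then $\partial_h\xi\in\Xi$ by (4) and (5). The pivot coordinates of $\xi_\gamma$ are constant, so those of $\partial_h\xi$ vanish. A vector of $\Xi$ with zero pivot coordinates is zero. Hence $\partial_h\xi=0$.

*Step 3: deformations divisible by $q$.* The map $\gamma\mapsto\Xi_\gamma$ has constant rank by (G). By Step 2, $H$ is tangent to its fibre through $g$. The polynomial $\rho_\gamma$ is constant on this fibre, so $\partial_h\rho=0$ for $h\in H$.

Now consider the definable map
$$\Theta(\gamma)=\bigl(\rho_\gamma,\ \gamma\bmod\rho_\gamma^{\,j+1}\bigr).$$
For $h\in H$ we have $\partial_h\Theta=(0,\ h\bmod q)=0$. This map also has constant rank. Its fibre $M'$ through $g$ is therefore a submanifold whose tangent space at $g$ contains $H$. For every $\gamma\in M'$, the polynomial $q$ divides $\gamma-g$.

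*Step 4: interpolation.* For $r$ monic of degree $m$ and $\gamma\in M'$, put
$$E_r(\gamma)=\frac{\gamma-g}{q}\bmod r\ \in P_{m-1}.$$
We claim that $E_r$ is a submersion at $g$. Let $u\in P_{m-1}$. By (4), the polynomial $qu$ is annihilated by $\Xi=(T+(qr))^\perp$. So $qu=h+qrw$ for some $h\in T$ and some polynomial $w$. Then $h=q(u-rw)$ belongs to $H$, and $\partial_hE_r=u$. This proves the claim.

The map $(r,\gamma)\mapsto(r,E_r(\gamma))$ is thus a submersion at each point $(r,g)$, and its image contains a neighbourhood of each $(r,0)$. Since $\mathcal R$ is compact, the image contains $\mathcal R\times\{u:\|u\|\le\eta\}$ for some $\eta>0$. Finally, $E_r(\gamma)=u$ implies $\gamma\equiv g+qu\pmod r$. □

*Proof of Theorem 3(2).* Let $g$ have the property of Lemma 3, and suppose that a representation of arity at most $k$ generates $K_g$. For each symbol $f$, constants included, the lemma applied to $\mu(f)$ gives $q_f$ and $\eta_f$. Put
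$$\psi=\prod_fq_f^2,\qquad g_\varepsilon=g+\varepsilon\psi.$$
Choose $\varepsilon>0$ so small that $g_\varepsilon\in U_{N'}$ for some $N'$, and that
$$\|(\varepsilon\psi/q_f)\bmod r\|\le\eta_f\qquad\text{for all }f\text{ and all }r\in\mathcal R.$$
This is possible because the alphabet is finite and $\mathcal R$ is compact. Since $\psi$ is nonnegative and nonzero, $K_{g_\varepsilon}$ is a closed convex cone strictly contained in $K_g$. We show that every $\mu(f)$ preserves it.

Let $v_1,\dots,v_l\in K_{g_\varepsilon}$ and $v_0=\mu(f)(v_1,\dots,v_l)$. Say that a vector has *abscissa* $x$ if it equals $a(1,x,y)$ with $a>0$ and $|x|\le1$. Whether such a vector belongs to $K_\gamma$ depends on $\gamma$ only through $\gamma(x)$. For a vector with no abscissa, membership does not depend on $\gamma$.

The vectors $v_0,\dots,v_l$ have at most $m$ abscissae. Choose $r\in\mathcal R$ vanishing at all of them. Lemma 3, with $u=(\varepsilon\psi/q_f)\bmod r$, gives $\gamma\equiv g_\varepsilon\pmod r$ such that $\mu(f)$ preserves $K_\gamma$. The polynomials $\gamma$ and $g_\varepsilon$ agree at all these abscissae. Hence $v_1,\dots,v_l\in K_\gamma$, so $v_0\in K_\gamma$, and so $v_0\in K_{g_\varepsilon}$.

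The generated cone is therefore contained in $K_{g_\varepsilon}$, which is a contradiction. □

## 5 Words and Unranked Trees

Words are trees over an alphabet of arity $1$. In this case there is a simple geometric obstruction. A related rigidity phenomenon for self-affine curves was found by Bandt and Kravchenko [12].

A *projective symmetry* of a body $C$ is a linear automorphism of $\widehat C$, normalised to have determinant $\pm1$. We use the following theorem of Socié-Méthou [13]: a convex body with $C^2$ boundary of positive Gauss curvature, whose group of projective symmetries is not compact, is an ellipsoid.

**Theorem 4.** *Let $p$ be an* RSTL *of dimension $n\ge3$ over an alphabet of arity $1$. Let $D$ be $\Lambda(p)$ or $R(p)$, and suppose that $\partial D$ is real analytic with positive Gauss curvature. Then $D$ has infinitely many projective symmetries. If $n=3$, it is an ellipse.*

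*Proof.* The cone over $R(p)$ is generated by the vector $p$ and the linear maps $r\mapsto r(f(\cdot))$ on $W_p$, for unary $f$. The dual of the cone over $\Lambda(p)$ is $1$-generated by Proposition 1. Passing to the polar preserves both the hypothesis on the boundary and the conclusions. We may therefore consider a body $C$ with such a boundary whose cone is $1$-generated. Let $\Gamma$ be its group of projective symmetries.

Consider the rays of the constants, and the closures of the cones $\mu(f)\widehat C$ for those unary maps $\mu(f)$ that are not automorphisms of $\widehat C$. Their sections at first coordinate $1$ are finitely many compact convex sets $C_i\subseteq C$.

Each $C_i\cap\partial C$ is nowhere dense in $\partial C$. If $C_i$ lies in a hyperplane, this follows from strict convexity. Otherwise $C_i$ is a projective image of $C$, so its boundary is a compact connected analytic hypersurface. If it shared an open subset with $\partial C$, analytic continuation would give $C_i=C$, which is excluded.

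Read a tree from its root down to the first symbol that does not act as an automorphism. This shows that each nonzero $\mu(t)$ lies on a ray through $Y=\bigcup_i\Gamma C_i$. Thus $C$ is the closed convex hull of $Y$. If $\Gamma$ were finite, $Y$ would be compact, and so would contain every extreme point of $C$. Then $\partial C$ would be a finite union of nowhere dense sets, which is impossible. So $\Gamma$ is infinite.

Let $n=3$. If $\Gamma$ is not compact, the theorem of [13] applies. If it is compact, averaging gives an invariant linear form that is positive on $\widehat C\setminus\{0\}$. The group acts affinely on the corresponding section, and in suitable coordinates it is an infinite closed subgroup of $O(2)$. It then contains all rotations, so this section is a disc and $C$ is an ellipse. □

*Example 3.* The body $\{x^2+y^2+x^4+y^4\le1\}$ has an analytic boundary of positive curvature and is not an ellipse. It is neither $\Lambda(p)$ nor $R(p)$ for any rational stochastic language of words. By Theorem 2, it occurs in both roles for trees, with rational weights.

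Rational series on unranked trees are defined in [2] through the extension operator $@$, which encodes an unranked tree using constants and one binary symbol. Define $\Lambda(p)$ for an unranked language through this encoding. Although unranked trees have unbounded branching, the encoding has arity $2$. Proposition 1 and Theorem 3 with $k=2$ give the following.

**Corollary 1.** *Let $N\ge2352$, and let $g\in U_N$ lie outside an algebraic hypersurface. Then $C_g^*\cong\Lambda(p)$ for an* RSTL *$p$ on ranked trees, but for no rational stochastic language of unranked trees.*

## 6 Conclusion

We have shown that convexity is the only constraint on the semialgebraic bodies attached to a rational stochastic tree language. Any such body can be obtained, either from the stochastic mixtures of the states or from the residuals, with the least number of states that its dimension permits. The cost is paid in arity. Words cannot produce analytic ovals of positive curvature other than ellipses, no bounded arity produces all semialgebraic planar bodies, and logarithmic arity is necessary and sufficient for the generic bodies of Section 4.

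We have not characterised the bodies that are not semialgebraic. Some do occur: the constant $(1,1,1)$ and the map $\operatorname{diag}(1,\frac12,\frac14)$ generate the cone over a body with infinitely many isolated extreme points. Two questions also remain in the semialgebraic case. The first is whether, in fixed dimension, an arity logarithmic in the degree of the boundary always suffices. The second is which bodies $D$ admit a single language with $R(p)=\Lambda(p)\cong D$.
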